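\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{A short verification of the quantum filter for diffusive and Poissonian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
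\maketitle

\begin{abstract}
We give a short proof of the multiple-measurement quantum filter of Emzir, Woolley and Petersen, for a system with bounded coefficients and vacuum input. We solve one scalar linear stochastic equation and check, with the product rule, that its solution is the conditional expectation. No ansatz, martingale representation theorem or change of measure is used. The proof covers $n$ compatible measurements on $n$ channels with a nonsingular correlation matrix. More generally, it covers any number of compatible measurements, with a possibly singular correlation matrix, whose jump vectors satisfy a linear independence condition. For constant measurement coefficients we show that this condition is necessary for the formula to hold for every system. In particular, nonsingularity alone does not suffice when there are fewer measurements than channels. We also correct the criterion for compatibility.
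\end{abstract}

\section{Introduction}

A derivation of a filtering equation has two tasks. It must show that the conditional expectation obeys a stochastic differential equation driven by the observations, and it must find the coefficients of that equation. The second task is a short calculation. Most of the machinery of filtering theory is spent on the first.

In the quantum setting the theory goes back to Belavkin \cite{Belavkin}, and three methods are in common use. The martingale method \cite{Belavkin,BGM,BHJ} writes a martingale of the observation filtration as an integral against the innovations, following Fujisaki, Kallianpur and Kunita \cite{FKK}. The reference probability method \cite{BH,BHJ} changes the state, applies a Bayes formula, derives an unnormalized equation and then normalizes it. Ref.~\cite{BarHol} has a related classical construction. The characteristic function method \cite{HSM,GJN} is the quickest, but it postulates the form of the equation and so performs only the second task. Equations with both jumps and diffusion have also been obtained as limits of repeated measurements \cite{Pellegrini,Kolokoltsov}.

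Emzir, Woolley and Petersen \cite{EWP} applied the characteristic function method to $N$ compatible measurements, each a linear combination of quadratures and photon counts of $n$ output channels. Their main result, Theorem 3.2 of Ref.~\cite{EWP}, is the equation
\begin{equation}\label{eq:intro}
d\pi_t(X)=\pi_t(\cL X)\,dt+(\Sigma_t^{-1}\zeta_t)\cdot dW_t .
\end{equation}
Here $\pi_t(X)$ is the estimate of the system observable $X$, $\cL$ is the Lindblad generator and $W$ is the innovation process. The correlation matrix $\Sigma$ of the measurements is assumed nonsingular. The vector $\zeta$ has the form $\zeta_t=p_t-\pi_t(X)h_t$, where $p$ and $h$ are conditional expectations of other system operators.

The aim of this article is to give a complete proof of Eq.~\eqref{eq:intro} at little more than the cost of the formal calculation. We replace the factor $\pi_t(X)$ in $\zeta_t$ by an unknown $x_{t-}$, and treat all other conditional expectations as given processes. This produces the scalar linear equation
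\[
dx_t=\pi_t(\cL X)\,dt+\Sigma_t^{-1}(p_t-x_{t-}h_t)\cdot dW_t .
\]
When $x_t$ is tested against an exponential of the record, the two terms containing the unknown cancel. What remains is the expression obtained by testing $\pi_t(X)$, so $x_t=\pi_t(X)$. Testing against exponentials is a standard technique \cite{BC,HSM,EWP}, and the identity we use for them is the characteristic operator equation of Barchielli and Lupieri \cite{BL}. The step we have not seen elsewhere is the use of the scalar equation in place of the ansatz.

The proof needs the distinct jump vectors of the record to be linearly independent modulo its diffusive directions. For $N=n$, the case in which Ref.~\cite{EWP} studies compatibility and gives its examples, this follows from the nonsingularity of $\Sigma$. For $N<n$ it does not, and Eq.~\eqref{eq:intro} can then be false. We show that, for constant measurement coefficients, our condition describes exactly the measurements for which the formula holds for every system. As an application we recover the filter for homodyne detection and photon counting behind a beam splitter.

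As in Ref.~\cite{EWP}, the parameters $(S,L,H)$ are bounded, the input field is in the vacuum and $\hbar=1$. Background on quantum stochastic calculus and conditioning can be found in Refs.~\cite{Parthasarathy,BHJ}.

\section{Preliminary}

\subsection{Notation}

We write $u\cdot w=\sum_j u_jw_j$, without complex conjugation. The adjoint $*$ acts entrywise on vectors of operators, and $\dagger$ is the conjugate transpose. The Moore--Penrose inverse of $\Sigma$ is $\Sigma^+$. Time runs over an arbitrary interval $[0,T]$.

\subsection{Open Quantum System With Multiple Channels}

Let $A_k$, $A_k^*$ and $\Lambda_{kl}$, $1\le k,l\le n$, be the annihilation, creation and conservation processes. Their nonzero It\^o products are
\[
dA_k\,dA_l^*=\delta_{kl}\,dt,\quad dA_k\,d\Lambda_{lq}=\delta_{kl}\,dA_q,\quad
d\Lambda_{jk}\,dA_l^*=\delta_{kl}\,dA_j^*,\quad d\Lambda_{jk}\,d\Lambda_{lq}=\delta_{kl}\,d\Lambda_{jq}.
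\]
With $S$ unitary and $H$ self-adjoint, the evolution is the unitary solution \cite{Parthasarathy} of $U_0=I$,
\begin{equation}\label{eq:U}
dU_t=\Big[\sum_{k,l}\big((S_{kl}-\delta_{kl})d\Lambda_{kl}-L_k^*S_{kl}\,dA_l\big)
+\sum_k\big(L_k\,dA_k^*-\tfrac12L_k^*L_k\,dt\big)-iH\,dt\Big]U_t .
\end{equation}
For a bounded system operator $X$, put $X_t=U_t^*XU_t$ and
\[
\cL X=-i[X,H]+\sum_k\big(L_k^*XL_k-\tfrac12L_k^*L_kX-\tfrac12XL_k^*L_k\big).
\]
The expectation $\E$ is taken in the product of a system density operator $\rho_0$ and the vacuum. Integrals against $dA$, $dA^*$ and $d\Lambda$ have zero expectation.

A set of $N$ measurements is specified by $F\in\C^{N\times n}$ and $G\in\R^{N\times n}$, with columns $f_k$ and $g_k$:
\begin{equation}\label{eq:Y}
Y_t=U_t^*Z_tU_t,\qquad dZ_t=\sum_k\big(f_k\,dA_k+\bar f_k\,dA_k^*+g_k\,d\Lambda_{kk}\big),\qquad Z_0=0.
\end{equation}
The matrix $G$ is real so that the components of $Y_t$ are self-adjoint. We take $F$ and $G$ constant until Section~\ref{sec:time}. Since $U_tU_s^*$ does not act on the field before time $s$,
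\begin{equation}\label{eq:nd}
Y_s=U_t^*Z_sU_t\qquad(s\le t).
\end{equation}
With $M_k=\bar f_k+g_kL_k$, the It\^o table gives the usual output equation
\begin{equation}\label{eq:out}
dY_t=\sum_k(f_kL_k+L_k^*M_k)_t\,dt+\sum_{k,l}\big[(M_k^*S_{kl})_t\,dA_l+(S_{kl}^*M_k)_t\,dA_l^*\big]+(d\Lambda\text{ terms}).
\end{equation}

\subsection{A Fact From Classical Stochastic Calculus}\label{sec:JS}

Besides It\^o's formula and Doob's inequality, we use the following extension of L\'evy's characterization of Brownian motion \cite[Theorems II.2.42 and II.2.34]{JS}. Let $Y$ be a c\`adl\`ag adapted process in $\R^N$ with $Y_0=0$. Let $h_t$ and the matrix $R_t\ge0$ be bounded and predictable. Let $\nu_t$ be a predictable kernel on a bounded subset of $\R^N\setminus\{0\}$, with $\int|y|^2\nu_t(dy)$ bounded. Put
\begin{equation}\label{eq:psi}
\psi_t(a)=ia\cdot h_t-\tfrac12a\cdot R_ta+\int(e^{ia\cdot y}-1-ia\cdot y)\,\nu_t(dy).
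\end{equation}
If $e^{ia\cdot Y_t}-\int_0^te^{ia\cdot Y_s}\psi_s(a)\,ds$ is a martingale for every $a\in\R^N$, then
\begin{equation}\label{eq:JS}
dY_t=h_t\,dt+dW^c_t+\int y\,\tilde\mu(dy,dt).
\end{equation}
Here $W^c$ is a continuous martingale with $d\langle W^c\rangle_t=R_t\,dt$, and $\tilde\mu$ is the jump measure of $Y$ minus its compensator, which is $\nu_t(dy)\,dt$.

\section{Main Results}

\subsection{Commutativity of the Output Measurements}

\begin{definition}
The measurements \eqref{eq:Y} are \emph{compatible} if the spectral projections of all components of $Y$, at all times, commute.
\end{definition}

\begin{theorem}\label{thm:comm}
The measurements \eqref{eq:Y} are compatible if and only if
\begin{equation}\label{eq:comm}
FF^\dagger\text{ is real}\qquad\text{and}\qquad f_kg_k^\top=g_kf_k^\top\text{ for every }k.
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:nd} we may consider $Z$ instead of $Y$. On exponential vectors,
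\[
[Z_{j,t},Z_{l,t}]=\sum_k\big(d_kA_k(t)-\bar d_kA_k^*(t)\big)+2it\operatorname{Im}(FF^\dagger)_{jl},
\qquad d_k=F_{jk}G_{lk}-G_{jk}F_{lk}.
\]
The operators $A_k(t)$, $A_k^*(t)$ and $I$ are linearly independent for $t>0$, so \eqref{eq:comm} is necessary.

Conversely, assume \eqref{eq:comm} and let $J=\{k:g_k\ne0\}$. For $k\in J$ we have $f_k=\bar\alpha_kg_k$ with $\alpha_k\in\C$. Hence the matrix
\[
R=\sum_{k\notin J}f_kf_k^\dagger=FF^\dagger-\sum_{k\in J}|\alpha_k|^2g_kg_k^\top
\]
is real. With $m=\sum_{k\in J}|\alpha_k|^2g_k$, we have $Z_t+mt=Q_t+\sum_{k\in J}g_k\Pi_k(t)$, where
\[
Q=\sum_{k\notin J}(f_kA_k+\bar f_kA_k^*),\qquad
\Pi_k=\Lambda_{kk}+\bar\alpha_kA_k+\alpha_kA_k^*+|\alpha_k|^2t .
\]
Since $R$ is real, the components of $Q$ are compatible by the Weyl relations. Each $\Pi_k$ is a Weyl displacement of the commutative process $\Lambda_{kk}$. Finally, $Q$ and the various $\Pi_k$ act on different channels.
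\end{proof}

\begin{example}
Theorem 3.1 of Ref.~\cite{EWP} asks for the second condition in \eqref{eq:comm} only after summation over $k$. This is too weak. For $G=I$ and $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the matrices $FF^\dagger$ and $FG^\top$ are real and symmetric, but $[Z_1,Z_2]=A_1^*-A_1+A_2-A_2^*\ne0$.
\end{example}

\subsection{Quantum Filter for Multiple Compatible Measurements}\label{sec:filter}

From now on $Y$ is compatible. By the spectral theorem it is a classical process under $\E$. Let $\cY_t$ be the completed $\sigma$-algebra generated by $Y_s$, $s\le t$. By Eq.~\eqref{eq:nd}, $X_t$ commutes with these observables. Its conditional expectation $\pi_t(X)$ is the bounded $\cY_t$-measurable variable with
\[
\E[c\,\pi_t(X)]=\E[c\,X_t]\qquad\text{for all bounded $\cY_t$-measurable }c .
\]
The map $\pi_t$ is linear, positive and contractive, with $\pi_t(I)=1$ \cite{BHJ}. Since $X_t$ and $e^{ia\cdot Y_t}$ are strongly continuous, $t\mapsto\pi_t(X)$ is left-continuous in $L^2$. It therefore agrees for almost every $t$ with a predictable process, which we use inside integrals. Classical stochastic integrals refer to the filtration $(\cY_{t+})$.

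The quantities in Eq.~\eqref{eq:intro} are defined in Ref.~\cite{EWP} by
\begin{gather*}
dW_t=dY_t-\pi_t(dY_t),\qquad \Sigma_t\,dt=\pi_t(dY_t\,dY_t^\top),\\
\zeta_t\,dt=\pi_t(X_t\,dY_t)-\pi_t(X)\pi_t(dY_t)+\pi_t\Big(\sum_{k,l}([L_k^*,X]S_{kl})_t\,dA_l\,dY_t\Big),
\end{gather*}
where conditioning a differential means conditioning its $dt$ term. Put
\[
\cB X=\sum_k\big(f_kXL_k+\bar f_kL_k^*X+g_kL_k^*XL_k\big),\qquad h_t=\pi_t(\cB I).
\]
By Eq.~\eqref{eq:out} and the unitarity of $S$, the definitions read
\begin{equation}\label{eq:defs}
dW_t=dY_t-h_t\,dt,\qquad \Sigma_t=\sum_k\pi_t(M_k^*M_k^\top),\qquad \zeta_t=\pi_t(\cB X)-\pi_t(X)h_t .
\end{equation}

We keep the notation of the proof of Theorem~\ref{thm:comm}. Adding $mt$ to $Y_t$ and $Z_t$, and $mX$ to $\cB X$, changes none of $\cY_t$, $W$, $\Sigma$ and $\zeta$. We make this shift. Then
\begin{equation}\label{eq:normal}
\cB X=\cD X+\sum_{k\in J}g_k\,\cJ_kX,\qquad \Sigma_t=R+\sum_{k\in J}\lambda_{k,t}\,g_kg_k^\top,
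\end{equation}
where
\[
\cD X=\sum_{k\notin J}(f_kXL_k+\bar f_kL_k^*X),\qquad
\cJ_kX=(L_k+\alpha_k)^*X(L_k+\alpha_k),\qquad \lambda_{k,t}=\pi_t(\cJ_kI).
\]
Our hypothesis on the measurements is the following.
\begin{itemize}
\item[(C)] The distinct nonzero columns of $G$ are linearly independent modulo $\ran R$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $Y$ be a set of $N$ compatible measurements on $n$ channels, for a system with bounded $(S,L,H)$ and vacuum input.
\begin{itemize}
\item[(a)] If \textup{(C)} holds, then $W$ is a square-integrable martingale, and for every bounded $X$ and every $t$, almost surely,
\begin{equation}\label{eq:filter}
\pi_t(X)=\tr(\rho_0X)+\int_0^t\pi_s(\cL X)\,ds+\int_0^t(\Sigma_s^+\zeta_s)\cdot dW_s .
\end{equation}
\item[(b)] If $N\ge n$ and $\Sigma$ is nonsingular, then \textup{(C)} holds, and hence so does Eq.~\eqref{eq:intro}.
\end{itemize}
\end{theorem}

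The proof uses three short lemmas, none of which needs (C). For a step function $u:[0,T]\to\R^N$, define
\begin{equation}\label{eq:c}
c_t=\exp\Big(i\int_0^tu\cdot dY+\tfrac12\int_0^tu\cdot Ru\,ds\Big),\qquad
\cK_u=iu\cdot\cD+\sum_{k\in J}(e^{iu\cdot g_k}-1)\cJ_k .
\end{equation}
The first integral is a finite sum of increments of $Y$, and $c_t$ is bounded. By uniqueness of Fourier transforms, the variables $c_t$ form a total set in $L^2(\cY_t)$ as $u$ varies.

\begin{lemma}\label{lem:char}
For every bounded $X$,
\begin{equation}\label{eq:char}
\E[c_t\,\pi_t(X)]=\tr(\rho_0X)+\int_0^t\E\big[c_s\,\pi_s(\cL X+\cK_{u_s}X)\big]\,ds .
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:nd}, $c_tX_t=U_t^*XV_tU_t$, where $V_t$ is defined like $c_t$ with $Z$ in place of $Y$. This is a scalar multiple of a Weyl operator. Since $dQ\,dQ^\top=R\,dt$ and $(d\Pi_k)^2=d\Pi_k$, the standard equation of a Weyl process \cite{Parthasarathy} reads
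\[
dV_t=V_t\Big[iu\cdot dQ+\sum_{k\in J}(e^{iu\cdot g_k}-1)\,d\Pi_k\Big].
\]
Apply the quantum It\^o rule to the product $U_t^*(XV_t)U_t$ of bounded processes, and collect the $dt$ terms. Those not involving $dV$ give $c_t(\cL X)_t$. By Eq.~\eqref{eq:U}, a term $dt$, $dA_k$, $dA_k^*$ or $d\Lambda_{kk}$ in the bracket contributes $c_t$ times $X_t$, $(XL_k)_t$, $(L_k^*X)_t$ or $(L_k^*XL_k)_t$, respectively. Thus $dQ$ contributes $c_t(\cD X)_t$ and $d\Pi_k$ contributes $c_t(\cJ_kX)_t$. Taking expectations gives Eq.~\eqref{eq:char}.
\end{proof}

\begin{lemma}\label{lem:record}
$Y$ has a c\`adl\`ag version which satisfies Eq.~\eqref{eq:JS} with $\nu_t=\sum_{k\in J}\lambda_{k,t}\delta_{g_k}$. In particular, $W$ is a square-integrable martingale with $d\langle W\rangle_t=\Sigma_t\,dt$.
\end{lemma}

\begin{proof}
For this $\nu$, Eq.~\eqref{eq:psi} says $\psi_t(a)=\pi_t(\cK_aI)-\frac12a\cdot Ra$. In Eq.~\eqref{eq:char} take $X=I$, and let $u$ be arbitrary up to time $s$ and equal to $a$ afterwards. Removing the deterministic factor $e^{(t-s)a\cdot Ra/2}$ from $c_t$ gives
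\[
\E\Big[c_s\Big(e^{ia\cdot(Y_t-Y_s)}-1-\int_s^te^{ia\cdot(Y_r-Y_s)}\psi_r(a)\,dr\Big)\Big]=0 .
\]
The $c_s$ are total, so the martingale hypothesis of Section~\ref{sec:JS} holds for $(\cY_t)$, and by $L^1$-continuity for $(\cY_{t+})$.

The c\`adl\`ag version is obtained as for L\'evy processes \cite[Theorem I.30]{Protter}. By martingale regularity and Fubini's theorem, almost surely $e^{ia\cdot Y}$ has one-sided limits along rational times for almost every $a$. This forces $Y$ to have such limits, and $Y$ is continuous in probability. Section~\ref{sec:JS} now applies.
\end{proof}

\begin{lemma}\label{lem:bound}
There is a constant $C$ such that, for self-adjoint $X$, the vector $p=\pi_t(\cB X)$ lies in $\ran\Sigma_t$ and satisfies $p\cdot\Sigma_t^+p\le C^2\norm{X}^2$.
\end{lemma}

\begin{proof}
Positivity gives $|\pi_t(\cJ_kX)|\le\norm{X}\lambda_k\le\norm{X}\,\norm{L_k+\alpha_k}\sqrt{\lambda_k}$. So for $a\in\R^N$, by Eq.~\eqref{eq:normal} and the Cauchy--Schwarz inequality,
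\[
|a\cdot p|\le\norm{X}\Big(\sum_{k\notin J}2\norm{L_k}\,|a\cdot f_k|+\sum_{k\in J}\norm{L_k+\alpha_k}\sqrt{\lambda_k}\,|a\cdot g_k|\Big)
\le C\norm{X}\sqrt{a\cdot\Sigma_ta}.
\]
Take $a\in\ker\Sigma_t$ for the first claim and $a=\Sigma_t^+p$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By linearity we may take $X$ self-adjoint. Put $\ell_t=\pi_t(\cL X)$ and $p_t=\pi_t(\cB X)$, and consider the scalar linear equation
\begin{equation}\label{eq:x}
dx_t=\ell_t\,dt+\beta_t\cdot dW_t,\qquad \beta_t=\Sigma_t^+(p_t-x_{t-}h_t),\qquad x_0=\tr(\rho_0X).
\end{equation}
By Lemma~\ref{lem:bound}, applied to $X$ and to $I$, the martingales $\int\Sigma^+p\cdot dW$ and $\int\Sigma^+h\cdot dW$ have predictable brackets with bounded densities. Picard iteration with Doob's inequality therefore gives a c\`adl\`ag solution with $\E\sup_{t\le T}x_t^2<\infty$. The same lemma gives $\Sigma\beta=p-x_-h$. Since the brackets are continuous, $x_t=x_{t-}$ almost surely for each $t>0$, so $x_t$ is $\cY_t$-measurable.

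Fix a step function $u$. By (C) there is a step function $v:[0,T]\to\C^N$ with
\begin{equation}\label{eq:v}
v\cdot w=iu\cdot w\quad(w\in\ran R),\qquad v\cdot g_k=e^{iu\cdot g_k}-1\quad(k\in J).
\end{equation}
For $k\notin J$ the vectors $f_k$ and $\bar f_k$ lie in the complex span of $\ran R$, so $\cK_u=v\cdot\cB$. By Lemma~\ref{lem:record}, $W^c$ takes values in $\ran R$ and every jump of $Y$ is one of the $g_k$. It\^o's formula thus gives
\[
dc_t=c_{t-}\Big[iu\cdot dW^c_t+\int(e^{iu\cdot y}-1)\,\tilde\mu(dy,dt)+\pi_t(\cK_uI)\,dt\Big]
=c_{t-}\,v\cdot(dW_t+h_t\,dt).
\]
By the product rule, the drift of $c_tx_t$ is
\begin{equation}\label{eq:cancel}
c_-\big(\ell+x_-\,v\cdot h+v\cdot\Sigma\beta\big)=c_-(\ell+v\cdot p).
\end{equation}
The unknown $x$ has cancelled. The remaining part of $c_tx_t$ is a true martingale, because $c$ is bounded and both factors have square-integrable suprema and martingale parts. Hence
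\[
\E[c_tx_t]=\tr(\rho_0X)+\int_0^t\E\big[c_s(\ell_s+v_s\cdot p_s)\big]\,ds=\E[c_t\,\pi_t(X)],
\]
where the last equality is Lemma~\ref{lem:char}. The $c_t$ are total, so $x_t=\pi_t(X)$. Then $\beta=\Sigma^+\zeta$ almost everywhere, and Eq.~\eqref{eq:x} is Eq.~\eqref{eq:filter}.

(b) If $\Sigma$ is nonsingular, then by Eq.~\eqref{eq:normal} the space $\ran R$ and the vectors $g_k$, $k\in J$, span $\R^N$. Since $\dim\ran R\le n-|J|\le N-|J|$, these vectors are independent modulo $\ran R$.
\end{proof}

\subsection{Necessity of the Independence Condition}

For $N<n$, nonsingularity of $\Sigma$ cannot replace (C).

\begin{example}\label{ex:false}
Let $N=1$, $n=2$, $F=0$ and $G=(1,-1)$, so that $Y$ is the difference of two photon counts. Take a qubit with $\rho_0=I/2$, $S=I$, $H=0$ and $L_1=L_2=\diag(1,2)$. Then $\Sigma_t\ge2$ and $\cB=0$, so Eq.~\eqref{eq:intro} says that the estimated populations stay at $1/2$. But $Y$ jumps at rate $2$ in one basis state and at rate $8$ in the other, so the record does change the estimates.
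\end{example}

\begin{theorem}\label{thm:nec}
Let constant $F$ and $G$ define compatible measurements for which \textup{(C)} fails. Then Eq.~\eqref{eq:filter} fails for some qubit system. For this system $\Sigma$ is nonsingular, provided it is nonsingular for some system with the same $F$ and $G$.
\end{theorem}

\begin{proof}
There is a relation $Ra+\sum_g\varepsilon_g\,g=0$, where $a\in\R^N$, $g$ runs over the distinct nonzero columns of $G$, and the real numbers $\varepsilon_g$ are not all zero. Choose $\lambda_k^0,\lambda_k^1>0$ with $\sum_{k:g_k=g}(\lambda_k^1-\lambda_k^0)=\varepsilon_g$. Let $P_0,P_1$ be the basis projections of $\C^2$. Take $\rho_0=I/2$, $S=I$, $H=0$ and
\[
L_k+\alpha_k=\sqrt{\lambda_k^0}\,P_0+\sqrt{\lambda_k^1}\,P_1\quad(k\in J),\qquad
L_k=\tfrac12(\bar f_k\cdot a)P_1\quad(k\notin J).
\]
All $\lambda_{k,t}$ are positive, so $\Sigma$ has the largest range allowed by Eq.~\eqref{eq:normal}.

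We have $\cD I=(Ra)P_1$, so the relation makes $\cB I$ a vector of scalars. Hence $\zeta=0$ for $X=P_j$. Also $\cL P_j=0$, so Eq.~\eqref{eq:filter} would give $\pi_t(P_0)=\pi_t(P_1)=1/2$. For constant $u$ we have $\cK_uP_j=\kappa_j(u)P_j$ with scalars $\kappa_j(u)$, and Lemma~\ref{lem:char} gives $\E[c_t\pi_t(P_j)]=\frac12e^{t\kappa_j(u)}$. It would follow that
\[
0=\kappa_1(u)-\kappa_0(u)=iu\cdot Ra+\sum_g\varepsilon_g(e^{iu\cdot g}-1)\qquad\text{for all }u\in\R^N .
\]
This is impossible, since exponentials with distinct nonzero frequencies are linearly independent modulo affine functions.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} still yields the correct filter when (C) fails. Let $Y'$ list separately the outputs of $Q$ and of $\sum_{k:g_k=g}\Pi_k$, one for each distinct nonzero column $g$. This family is compatible and satisfies (C), and $Y$ is a linear function of it. By Lemma~\ref{lem:record} for $Y'$, the component indexed by $g$ counts the jumps of $Y$ that equal $g$. So $Y$ and $Y'$ generate the same $\cY_t$, and Eq.~\eqref{eq:filter} for $Y'$ is the filter for $Y$.
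\end{remark}

\subsection{Time-Dependent Measurements}\label{sec:time}

The measurement equation of Ref.~\cite{EWP} allows the coefficients to depend on time. The same proof covers this case.

\begin{theorem}
Theorem~\ref{thm:main} holds for deterministic, bounded, measurable $F_t$ and $G_t$, with \textup{(C)} and the nonsingularity of $\Sigma_t$ understood for almost every $t$.
\end{theorem}

\begin{proof}
The commutator in the proof of Theorem~\ref{thm:comm} becomes an integral, so compatibility gives \eqref{eq:comm} for almost every $t$. Thus $J$, $\alpha_k$ and $R$ are measurable functions of $t$, and part (b) is unchanged. In part (a), the only new point is that $\alpha_k$ may be unbounded, although $|\alpha_k||g_k|=|f_k|$ and $\lambda_k|g_k|^2$ are bounded.

Let $J'=\{k\in J:|\alpha_k|>2\norm{L_k}\}$. Omit these channels from $m$, which makes $m$ bounded, and shift $Y$ by $\int m\,dt$. For $k\in J'$, replace $\cJ_kX$ by $\cJ_k'X=\cJ_kX-|\alpha_k|^2X$ in the formulas for $\cB$ and $\cK_u$, leaving $\lambda_k$ as it was. In the definition of $c_t$, replace $\frac12u\cdot Ru$ by
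\[
\gamma(u)=\tfrac12u\cdot Ru-\sum_{k\in J'}|\alpha_k|^2(e^{iu\cdot g_k}-1-iu\cdot g_k).
\]
The equation for $V$ then has $d\Pi_k-|\alpha_k|^2dt$ in place of $d\Pi_k$ for $k\in J'$. Its coefficients are bounded, as are $\gamma(u)$ and $\cK_u$, so Lemma~\ref{lem:char} holds. Lemma~\ref{lem:record} follows as before, since $\psi_t(a)=\pi_t(\cK_aI)-\gamma(a)$.

For $k\in J'$ we have $\sqrt{\lambda_k}\ge|\alpha_k|/2$, and therefore
\[
\norm{\cJ_k'X}\le\norm{X}\,\norm{L_k}\,(\norm{L_k}+2|\alpha_k|)\le5\norm{X}\,\norm{L_k}\sqrt{\lambda_k}.
\]
For $k\in J\setminus J'$ we have $\norm{L_k+\alpha_k}\le3\norm{L_k}$. So Lemma~\ref{lem:bound} holds uniformly in $t$.

Finally, let $v_t$ be the solution of \eqref{eq:v} of least norm, which is measurable in $t$. Both $v\cdot\cB=\cK_u$ and $\bar v\cdot\Sigma v\le u\cdot\Sigma u$ are bounded. These are the only bounds on $v$ used in the proof of Theorem~\ref{thm:main}.
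\end{proof}

\section{Application to Joint Homodyne Detection and Photon Counting}

\subsection{The Filter Behind a Beam Splitter}

Consider the arrangement of Ref.~\cite{EWP}. The output of a system with coupling $L$ meets a beam splitter with reflection amplitude $r\in[0,1]$ and phase $\theta$. This gives two channels, with $L_1=\sqrt{1-r^2}\,e^{i\theta}L$ and $L_2=ire^{i\theta}L$. Homodyne detection of the first and counting in the second correspond to $F=\diag(1,0)$ and $G=\diag(0,1)$. Conditions \eqref{eq:comm} and (C) hold, and $\Sigma_t=\diag(1,r^2\pi_t(L^*L))$. Theorem~\ref{thm:main} gives
\begin{align*}
d\pi_t(X)=\pi_t(\cL X)\,dt&+\big[\pi_t(XL_1+L_1^*X)-\pi_t(X)\pi_t(L_1+L_1^*)\big]\,dW_{1,t}\\
&+\Big[\frac{\pi_t(L^*XL)}{\pi_t(L^*L)}-\pi_t(X)\Big]\,dW_{2,t},
\end{align*}
with the gains evaluated just before $t$. The second gain is set to zero when $r^2\pi_t(L^*L)=0$. Zero reflectivity and dark states, for which $\Sigma$ is singular, need no separate treatment.

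\subsection{Comparison With Earlier Derivations}

The calculation in Ref.~\cite{EWP} starts by assuming that $d\pi_t(X)$ is a combination of $dt$ and $dY_t$. Example~\ref{ex:false} shows that this assumption can fail, so it needs proof. The martingale method supplies it through a representation theorem for martingales of the observation filtration. The reference probability method supplies it by constructing a second state, with an additional Weyl rotation for counting \cite[\S7.3]{BH}, and dividing two unnormalized expectations by means of It\^o's formula.

Here those steps are replaced by Eqs.~\eqref{eq:x} and \eqref{eq:cancel}. The argument stays under the physical probability, treats one observable at a time, and handles jumps and diffusion in one calculation. It needs no existence or uniqueness theory for a nonlinear or operator-valued equation, even when the system is infinite-dimensional. The result quoted in Section~\ref{sec:JS} only describes the record. It does not provide a representation in terms of $W$, since it applies equally to Example~\ref{ex:false}.

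\section{Conclusions}

For bounded coefficients and vacuum input, the filter of Ref.~\cite{EWP} follows from one scalar linear equation and the product rule, provided the compatible measurements satisfy (C). This condition is automatic for $n$ measurements on $n$ channels with nonsingular $\Sigma$. For constant measurement coefficients it is necessary and sufficient for the formula to hold for every system, and when it fails the filter is obtained by separating the record into its diffusive part and its counts.

\end{document}
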